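# Convergence of Q-Learning Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the projected Bellman equation has exactly one solution, and that this solution is the optimal Q-function. Will Q-learning with linear function approximation find it? The literature offers counterexamples and sufficient conditions, but no characterization. This paper shows that no effective characterization exists. There are two main conclusions:

(i) Almost sure convergence is undecidable for finite deterministic control problems that last two steps, with uniform exploration and a basis that spans *all* functions of the state and input. These instances differ from Watkins' tabular setting only by a linear change of basis.

(ii) For $\varepsilon$-greedy training with $A$ inputs and discount factor $\gamma$ there is an exact threshold. If $\gamma^2\le 1-\varepsilon+\varepsilon/A$, the estimates are bounded for every model and every basis. Otherwise both boundedness and convergence are undecidable (for $\varepsilon=1$ we require $A\ge5$).

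The results concern the stochastic recursion itself. They hold also for its ODE approximation, and for the batch form of DQN.

## 1 Introduction

The subject of this paper is the long-run behavior of Q-learning in a very simple setting. The state space $\mathsf X$ and the input space $\mathsf U=\{1,\dots,A\}$ are finite, with $A\ge2$, and the dynamics are deterministic:
$$x(k+1)=\mathrm F(x(k),u(k)).$$
An absorbing state $x^e$ is reached within $L$ steps from any state, under any input. The cost function $c$ vanishes at $x^e$, and $\gamma\in(0,1]$ is the discount factor. Writing $\underline Q(x)=\min_uQ(x,u)$, the optimal Q-function is the unique solution of
$$Q^\star(x,u)=c(x,u)+\gamma\,\underline Q^\star(\mathrm F(x,u)),\qquad Q^\star(x^e,\cdot)=0 .$$
It is approximated by $Q^\theta=\theta^\top\psi$ with $\theta\in\mathbb R^d$. The components of $\psi$ are linearly independent and vanish at $x^e$.

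**Background.** Training consists of episodes. Each starts at a state drawn uniformly from a set $\mathsf X_0$, from which every state is reachable, and ends on arrival at $x^e$. Denote the temporal difference by
$$\mathcal D(\theta;x,u)=-Q^\theta(x,u)+c(x,u)+\gamma\,\underline Q^\theta(\mathrm F(x,u)).$$

> **Q-learning.** At state $x(n)$, with probability $\varepsilon\in(0,1]$ draw $u(n)$ uniformly. Otherwise take the smallest minimizer of $Q^{\theta_n}(x(n),\cdot)$. Then set
> $$\theta_{n+1}=\theta_n+\alpha_{n+1}\,\mathcal D(\theta_n;x(n),u(n))\,\psi(x(n),u(n)),\tag{1}$$
> where $\alpha_n=g/(n+n_0)$, with $g>0$ and $n_0\ge0$.

Let $\bar f(\theta)$ be the mean of $\sum\mathcal D(\theta;x,u)\psi(x,u)$ over an episode in which the parameter is frozen at $\theta$. The *projected Bellman equation* is $\bar f(\theta)=0$, and the ODE approximation of (1) is
$$\tfrac{d}{dt}\vartheta_t=\bar f(\vartheta_t).\tag{2}$$

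Mehta and Meyn [1] motivate convex Q-learning with three questions about (1). The first is whether the projected Bellman equation can be solved. The second is whether its solution gives a good policy. The third is whether, granted positive answers to the first two, the algorithm finds that solution. They also show that DQN shares the ODE (2), and point to the lack of a stability theory for it.

We take up the third question. In every instance constructed here the first two have the best possible answers: $\bar f$ has a single root $\theta^*$, and $Q^{\theta^*}=Q^\star$.

**Contributions.**

(i) Theorem 2.1 converts any computer program into a two-step control problem, along with a basis for the space of all functions. Q-learning converges from every initial condition if and only if the program halts on every input. The function class has no approximation error and is closed under the Bellman operator. With the indicator basis for the same class, the algorithm is convergent [2, 3].

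(ii) Theorem 2.2 identifies the values of $(\gamma,\varepsilon,A)$ for which such a construction is possible with some basis. The common choice $\gamma=0.99$, $\varepsilon=0.1$ lies on the undecidable side for every $A\ge2$.

(iii) It follows that no checkable family of sufficient conditions covers all convergent instances (Corollary 2.3). Convex Q-learning solves each of these instances exactly once every state-input pair has been observed.

**Literature review.** Divergence under linear function approximation goes back to Baird [4], whose features also span all functions, and to Tsitsiklis and Van Roy [5]. Sufficient conditions for convergence have been based on quadratic Lyapunov functions [6, 7], diagonal dominance [8, 9], and switching systems [10, 11]. Meyn [12] proved boundedness under a nearly greedy training policy; see also [13]. Convergence to poor policies and multiple equilibria are exhibited in [14, 15], and [15] lists criteria for convergence as an open issue. We are not aware of an earlier undecidability result for the convergence of a temporal difference algorithm.

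Stability is known to be undecidable for discrete-time piecewise affine and saturated linear systems [16, 17], and for constrained random walks and queueing systems [18]. We borrow from [16] the reduction from mortality of counter machines. Simulation by an ODE with a two-phase clock follows Branicky [19]. Among learning algorithms, online gradient descent and no-regret dynamics in games can simulate computation from a prescribed initial condition [20, 21].

These results do not apply directly to (1), for two reasons. First, the vector field $\bar f$ is far from arbitrary. With a full basis and uniform exploration, $\|\bar f(\theta)\|\ge\delta\|\theta-\theta^*\|$ for some $\delta>0$, so there is no continuum of rest points in which to store a number. Our counters are stored as amplitudes of oscillations. Second, the simulation has to withstand the noise in (1), and the analysis must cover every initial condition, almost none of which represents a machine configuration.

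Section 2 contains the main results and the steps that lead to them. Extensions are given in Section 3, an example in Section 4, and open questions in Section 5. Proofs are in the appendices.

## 2 Q-Learning as a Computer

### 2.1 Main results

Fix $A$ and rational values of $\gamma,\varepsilon,g$. An *instance* is a tuple $(\mathsf X,\mathsf X_0,\mathrm F,c,\psi)$ with $c$ and $\psi$ rational. It is *stable* if $\{\theta_n\}$ is bounded a.s. for each $\theta_0$. It is *consistent* if $Q^{\theta_n}\to Q^\star$ a.s. for each $\theta_0$.

An instance **encodes** a program $\mathcal P$ if $\bar f$ has a unique root $\theta^*$, this root satisfies $Q^{\theta^*}=Q^\star$, and the following hold:

(a) If $\mathcal P$ halts on every input, then $\theta_n\to\theta^*$ a.s. for each $\theta_0$ and $n_0$. Every solution of (2) converges to $\theta^*$.

(b) If not, then for each $n_0$ there is a non-empty open set of $\theta_0$ from which $\|\theta_n\|\to\infty$ with positive probability. There is also a fixed non-empty open set from which solutions of (2) diverge, and on which this probability tends to one as $n_0\to\infty$.

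**Theorem 2.1.** *Suppose that $\varepsilon=1$ and $\gamma^2A>16$. From any program one can compute an instance that encodes it, in which every episode has two steps, $c\ge0$, and $\psi$ is a basis for all functions on $(\mathsf X\setminus\{x^e\})\times\mathsf U$.*

For example, this covers the total cost criterion with 17 inputs.

In the next result the basis is not restricted. Denote the probability of the greedy input by
$$p=1-\varepsilon+\varepsilon/A .$$

**Theorem 2.2.**

(i) *If $\gamma^2\le p$, then every instance is stable. If in addition $\varepsilon=1$, then $\bar f$ has a unique root and $\theta_n$ converges to it a.s.*

(ii) *Suppose that $\gamma^2>p$, and that either $\varepsilon<1$ or $A\ge5$. From any program one can compute an instance that encodes it.*

Part (i) adapts known arguments [6, 7, 12]. It is included to show that the threshold in (ii) is exact.

The set of programs that halt on every input is $\Pi^0_2$-complete. In particular, neither this set nor its complement is recursively enumerable [22]. The theorems therefore give:

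**Corollary 2.3.** *Under the assumptions of Theorem 2.1 or Theorem 2.2 (ii), consistency and stability are $\Pi^0_2$-hard properties of an instance. Any procedure that certifies only consistent instances fails to certify some consistent instance. The same is true of procedures that certify stability, inconsistency or instability.*

The procedures here need not terminate on instances they do not certify. The corollary thus covers a search over rational Lyapunov certificates of unbounded complexity, and a search for a proof in any sound, effectively axiomatized theory.

### 2.2 A counter machine made of oscillators

A *counter machine* $\mathcal M$ has finitely many control states $q$, and finitely many counters $N_j\in\{0,1,\dots\}$ [23]. A halting state has no outgoing edge. Any other state $q$ tests one counter $j(q)$, and has a *zero edge* and a *positive edge*. An edge $e$ specifies the next state and increments $\Delta_j(e)\in\{-1,0,1\}$. Only the tested counter may change, and it may not decrease on a zero edge. The machine is *mortal* if it halts from every configuration.

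The following is a standard construction (see [16, 24]).

**Lemma 2.4.** *From a program $\mathcal P$ one can compute a counter machine that is mortal if $\mathcal P$ halts on every input, and otherwise has an infinite run along which $\sum_jN_j\to\infty$.*

We represent $\mathcal M$ by $m$ oscillators of unit frequency, coupled through their velocities:
$$\dot z=v,\qquad \dot v=-z+h(v).\tag{3}$$
Write $\Xi=(z,v)\in\mathbb R^{2m}$, and denote the vector field by $H(\Xi)$.

Two components are used to build $h$. For affine functions $\ell_i$ of $v$, a *gate* is
$$\langle\ell_1,\dots,\ell_k\rangle=\max\{0,\min_i\ell_i\}.$$
For an open polyhedron $P=\{\ell_1>0,\dots,\ell_k>0\}$ we write this as $\langle P\rangle$. A *brake* on a velocity $y$ is
$$B(y;P)=\langle y,\ell_1,\dots,\ell_k\rangle-\langle-y,\ell_1,\dots,\ell_k\rangle=\operatorname{sign}(y)\min\{|y|,\langle P\rangle\}.$$
The force $-B(y;P)$ removes energy while $v\in P$, and vanishes otherwise.

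The network has two supervisors, a clock, and one oscillator for each edge, control state and counter of $\mathcal M$:

| Oscillator | Velocity | Component of $h$ |
|---|---|---|
| supervisor | $v_a$ | $-B(v_a;T)-\sum_{\text{alarms }P}B(v_a;P)$ |
| supervisor | $v_b$ | $-B(v_b;T)$ |
| clock | $v_0$ | $-B(v_0;\frac12T)$ |
| edge register | $r_e$ | $-2r_e-11\pi_e$ |
| state register | $s_q$ | $-2s_q-11\sum_{e\text{ into }q}\pi'_e$ |
| counter | $y_j$ | $-B(y_j;\frac12T)-\sum_e\Delta_j(e)\pi'_e$ |

Here $T$ is the triangle $\{v_a>-1,\ v_b>-1,\ v_a+v_b<1\}$. For an edge $e$ leaving $q$,
$$\pi_e=G\,\big\langle v_0-1,\ 1,\ s_q-\tfrac12,\ \pm(y_{j(q)}-\tfrac12)\big\rangle,\qquad \pi_e'=G\,\big\langle-v_0-1,\ 1,\ r_e-\tfrac12\big\rangle,$$
with the plus sign for a positive edge. The rational constant $G$, and the constant $\eta$ below, do not depend on $\mathcal M$. They are chosen in Appendix A.

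The *alarms* are polyhedra. Two of them monitor the clock:

- (A1) $v_0>1+\eta+2\eta^2$.
- (A2) $|v_b|<\eta v_a$ and $v_0<1+\eta$.

The others are the intersections of $\{v_0>0.9997\}$ with each of the following:

- (A3) $0.3<s_q<0.7$, for each $q$.
- (A4) $s_q>0.3$ and $s_{q'}>0.3$, for each $q\ne q'$.
- (A5) $\sum_qs_q<0.5$.
- (A6) $0.3<y_j<0.7$, for each $j$.
- (A7) $y_j<-0.3$, for each $j$.

In normal operation the amplitude of the clock is slightly above one. At each crest, the control state and the counter test are read and an edge is selected. At each trough, that edge writes the next state and gives the counter a resonant kick. Halting, or any irregularity, sets off an alarm that drains the supervisors. Once they collapse, the clock and the counters are brought to rest.

The following properties are immediate from the table:

> (N) The function $h$ is a rational linear combination of gates with at most four arguments. It satisfies $h(0)=0$ and $v^\top h(v)\le C\|v\|$.

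A *perturbed solution* is a locally absolutely continuous function satisfying $\dot\Xi=H(\Xi)+w$, with $\|w(t)\|\le Ke^{-\lambda t}$ for some $K,\lambda>0$.

**Proposition 2.5.**

(i) *If $\mathcal M$ is mortal, then every perturbed solution converges to zero.*

(ii) *Suppose that $\mathcal M$ has an infinite run with $\sum_jN_j\to\infty$. Then there is a state $\Xi^\circ$, and for each $\lambda>0$ a constant $\delta>0$, such that $\|\Xi(t)\|\to\infty$ whenever $\|\Xi(0)-\Xi^\circ\|\le\delta$ and $\|w(t)\|\le\delta e^{-\lambda t}$.*

### 2.3 From oscillators to Q-learning

An instance **hosts** the network (3) if $Q^\star=Q^{\theta^*}$ for some $\theta^*$, and the following two conditions hold.

**(H1)** The vector field $\bar f$ is Lipschitz. If an episode of (1) begins with parameter $\theta$ and step-size $\alpha$, then the conditional mean of $\sum\mathcal D(\theta;x,u)\psi(x,u)$ over that episode is $\bar f(\theta)+O(\alpha(1+\|\theta\|))$.

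**(H2)** There are linear functions $\Xi,\chi$ of $\theta-\theta^*$, and a Lipschitz function $\xi$ of $\theta$ for which $\|\xi\|^2$ has a Lipschitz gradient. They satisfy $\|\theta-\theta^*\|\le C(\|\xi\|+\|\Xi\|+\|\chi\|)$, and $\Xi$ maps $\{\xi=0\}$ onto $\mathbb R^{2m}$. After a linear change of time, solutions of (2) satisfy, for some $\lambda_0>0$,
$$\begin{aligned}
\tfrac d{dt}\|\xi\|^2&\le-\lambda_0\|\xi\|^2,\\
\|\dot\Xi-H(\Xi)\|&\le C\|\xi\|,\\
\tfrac d{dt}\|\chi\|^2&\le-\lambda_0\|\chi\|^2+C(\|\xi\|^2+\|\Xi\|^2).
\end{aligned}\tag{4}$$

Condition (H1) is automatic when $\varepsilon=1$. Condition (H2) describes a cascade: a transient $\xi$ drives the network, which in turn drives a stable system $\chi$.

**Proposition 2.6.** *Under the assumptions of Theorem 2.1, any network satisfying (N) is hosted by a computable instance of the form described there.*

**Proposition 2.7.** *Under the assumptions of Theorem 2.2 (ii), any network satisfying (N) is hosted by a computable instance.*

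It remains to pass from the ODE to the algorithm. The usual stability theory does not apply, since in case (b) we must follow an unbounded trajectory forever. Two facts make this possible: the network grows at most linearly in ODE time, and with step-size $O(1/n)$ the noise decays exponentially in ODE time.

**Proposition 2.8.** *Let $\mathcal M$ be obtained from $\mathcal P$ through Lemma 2.4. Suppose that an instance hosts the network of $\mathcal M$, and that $2Lg\max\|\psi\|^2<1$. Then the instance encodes $\mathcal P$.*

Multiplying $\psi$ by a constant is equivalent to changing $g$, and preserves the hosting property. The normalization can therefore always be arranged. Theorem 2.1 and Theorem 2.2 (ii) follow from these three propositions.

### 2.4 Comparison with convex Q-learning

Is the difficulty in the control problem, or in the algorithm? Consider the linear programming approach of [1], in the form
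$$\max_\theta\ \sum_{x,u}Q^\theta(x,u)\qquad\text{s.t.}\quad\mathcal D(\theta;x,u)\ge0\ \text{ for each observed pair }(x,u).$$
With probability one, every pair is observed in finite time. From then on, feasibility implies $Q^\theta\le Q^\star$ by backward induction. Since $\theta^*$ is feasible, it is the unique optimizer. With the same function class, the convex program is exact in finite time, whatever program the instance encodes.

## 3 Extensions

**DQN.** The batch algorithm analyzed in [1], with one episode in each batch, is
$$\theta_{n+1}=\arg\min_\theta\Big\{\sum_{(x,u)\in\text{batch}}\big[-Q^\theta(x,u)+c(x,u)+\gamma\underline Q^{\theta_n}(\mathrm F(x,u))\big]^2+\frac{\|\theta-\theta_n\|^2}{\alpha_{n+1}}\Big\}.$$
For a linear function class this becomes
$$\theta_{n+1}=\theta_n+\alpha_{n+1}\Big(I+\alpha_{n+1}\sum\psi\psi^\top\Big)^{-1}\sum\mathcal D(\theta_n;x,u)\psi(x,u).\tag{5}$$
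Theorems 2.1 and 2.2 hold for (5) without change. Appendix C treats the two recursions together.

**A single trajectory.** Suppose that $\gamma<1$. Let $x^e$ move to a uniformly chosen state of $\mathsf X_0$, at cost $-\gamma|\mathsf X_0|^{-1}\sum_{x\in\mathsf X_0}\underline Q^\star(x)$. The result is a discounted MDP with the same Q-function, and it is irreducible under the training policy. Q-learning along one trajectory is (1) with one idle step per episode. The proofs apply with $L+1$ in place of $L$, so the conclusions hold for continuing MDPs as well.

## 4 Example

The mechanism behind Theorem 2.1 can be seen with four states. Take $\gamma=\varepsilon=1$, $A=25$ and $c\equiv0$, so that $Q^\star\equiv0$. There are two equally likely episodes, $x^1_\pm\to x^2_\pm\to x^e$, regardless of the input. Let
$$Q^\theta(x_\pm^1,u)=\mp\frac{4\theta_1+3\theta_2}{25},\qquad Q^\theta(x^2_\pm,u)=\mp\theta_1\,\mathbf 1\{u=1\}.$$
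The minima at the two second-stage states differ by exactly $\theta_1$, so the vector field is linear:
$$\bar f(\theta)=\frac1{1250}\begin{bmatrix}18&-24\\51&-18\end{bmatrix}\theta .$$
The eigenvalues are $\pm3\mathrm i/125$. The ODE is an undamped oscillator, which keeps its amplitude forever.

Proposition 2.6 takes $m$ oscillators of this kind and makes their frequency small. A weak coupling is then enough to supply any desired force $h$. Finally, the features are completed to a full basis.

## 5 Conclusions

Existence, uniqueness and optimality of the solution to the projected Bellman equation do not lead to an effective criterion for convergence of Q-learning. Sufficient conditions can be improved, but they cannot be made exhaustive. This supports the approach of [1], in which convergence is obtained through the design of the algorithm.

These are worst-case results. The counters rely on exact resonance, and a fixed number of machine steps requires the iteration count to grow by a constant factor. We do not know the complexity of deciding convergence under a promise of robustness to perturbation of $\psi$.

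Other cases left open are step-sizes that decay more slowly than $1/n$, uniform exploration with $A\le4$, and the best constant in Theorem 2.1. It is also open whether consistency is decidable when $\varepsilon<1$ and $\gamma^2\le p$, where the estimates are bounded.

# Appendices

## A Analysis of the network

**Proof of Lemma 2.4.** Express $\mathcal P$ as a counter machine with one input counter [23]. Add four counters: a stored input, a budget, a timer and a scratch counter. The new machine repeats the following round.

1. Empty the timer, the scratch counter and the counters of $\mathcal P$.
2. Copy the stored input to the input of $\mathcal P$, and the budget to the timer. Use the scratch counter to restore the originals.
3. Run $\mathcal P$, decrementing the timer before each step. Halt if $\mathcal P$ halts, and go to 4 if the timer is zero.
4. Increment the budget.

Each loop within a round decrements a counter that it does not increment. Hence, from any configuration, the machine halts or reaches the start of a round. From there it runs $\mathcal P$ on a fixed input with increasing budgets, so it halts if and only if $\mathcal P$ halts on that input. During a round the sum of the counters is at least the initial budget minus one, which gives the last assertion. ∎

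**Choice of constants.** Put $\sigma=0.01$ and $J=[1+\eta,\,1+\eta+2\eta^2]$. For $\rho\in J$ define the *full pulse*
$$\varphi_\rho(s)=G(\rho\cos s-1)_+,\qquad|s|\le\pi .$$
As $\rho\downarrow1$, the integral of $(\rho\cos s-1)_+$ is asymptotic to a constant multiple of $(\rho-1)^{3/2}$. We can therefore fix rational $\eta,G>0$ such that
$$\rho\cos\sigma<1,\qquad0.95\le\int\varphi_\rho\le1.05\qquad\text{for all }\rho\in J .$$
The pulse is then supported in $(-\sigma,\sigma)$, and $\rho<1.001$. Also,
$$\rho\cos3\sigma<0.9997<\rho\cos2\sigma.\tag{6}$$

*Registers.* Up to terms that vanish as $t\to\infty$, the velocity of a register is the convolution of its input ($\pi_e$ or $\sum\pi'_e$) with $R(t)=11(t-1)e^{-t}$. This function is positive for $t>1$, and at least $0.99$ within $4\sigma$ of $\pi$. Its maxima within $4\sigma$ of $3\pi,5\pi,\dots$ sum to less than $0.01$. This gives the following rule.

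> (R) Suppose that the input consists of pulses $2\pi$ apart, each lying between zero and the full pulse. Read the convolution at a time within $3\sigma$ of $\pi$ after the center of the latest pulse. The value is at least $0.9$ if that pulse was full, and lies in $[0,0.1]$ if it was zero.

*Counters.* For any oscillator put $Z_i=v_i+\mathrm iz_i$, so that $\dot Z_i=\mathrm iZ_i+h_i$ in the absence of perturbation. For a counter put $Y_j(t)=e^{-\mathrm it}Z_j(t)$. Since $\varphi_\rho$ is even, a full pulse of $\pi'_e$ centered at an odd multiple of $\pi$ changes $Y_j$ by
$$\iota\,\Delta_j(e),\qquad\text{where}\quad\iota=\int\varphi_\rho(s)\cos s\,ds\in[0.94,1.05].\tag{7}$$

Given a perturbed solution, call a polyhedron $P$ *persistent* if there are $\delta>0$ and $t_n\to\infty$ such that $\langle P\rangle\ge\delta$ on each interval $[t_n,t_n+\delta]$.

**Lemma A.1.** *Suppose that $h_i=-\sum_lB(v_i;P_l)$ for all large $t$. Then $|Z_i(t)|$ converges to a finite limit $\rho_i$. Any sequence $t_n\to\infty$ has a subsequence along which $v_i(t_n+\cdot)$ converges, locally uniformly, to a sinusoid of amplitude $\rho_i$. If some $P_l$ is persistent, then $\rho_i=0$.*

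*Proof.* We have
$$\tfrac d{dt}\tfrac12|Z_i|^2=-\sum_lv_iB(v_i;P_l)+O(|Z_i|\,\|w\|).$$
Each term in the sum is non-negative, and $w$ is integrable. Hence $|Z_i|$ is bounded and convergent, and each $v_iB(v_i;P_l)$ is integrable. Since $B^2\le v_iB$, the integral of $|h_i|+\|w\|$ over an interval of fixed length tends to zero as the interval moves to infinity. Variation of constants gives the second claim.

If $P_l$ is persistent, then $v_iB(v_i;P_l)\ge|v_i|\min\{|v_i|,\delta\}$ on $[t_n,t_n+\delta]$. If $\rho_i>0$, the integral of the right side has a positive limit along a subsequence. This contradicts integrability. ∎

**Proof of Proposition 2.5 (i).** We show that a perturbed solution either converges to zero or yields an infinite run of $\mathcal M$. By Lemma A.1, the functions $v_a,v_b$ are bounded, and hence Lipschitz in time.

*Step 1: collapse.* Suppose that $(v_a,v_b)\in\frac12T$ at arbitrarily large times. Then $T$ is persistent, so both supervisors converge to zero. Hence $\frac12T$ is persistent, and the clock converges to zero. All the gates $\pi_e,\pi'_e$ then vanish for large $t$. The registers converge to zero because they are stable linear systems, and the counters do so by Lemma A.1.

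For the rest of the proof we assume that $(v_a,v_b)\notin\frac12T$ for all large $t$.

*Step 2: the clock.* Take a subsequential limit of $(v_a,v_b)(t_n+\cdot)$, which is a pair of sinusoids. If $\rho_a=0$, this limit passes through the origin, contrary to our assumption. So $\rho_a>0$, and Lemma A.1 shows that **neither $T$ nor any alarm is persistent**. In particular, the limit avoids $T$. By central symmetry it passes through a point $(a,0)$ with $a\ge1$.

The brakes on the clock and the counters vanish for large $t$. After a shift of time, therefore,
$$v_0(t)=\rho\cos t+O(e^{-\lambda t})\tag{8}$$
for some $\rho\ge0$. If $\rho>1+\eta+2\eta^2$, then (A1) is persistent. If $\rho<1+\eta$, then (A2) is persistent, because of the visits near $(a,0)$. Hence $\rho\in J$.

Let $W_n=[2\pi n-\sigma,2\pi n+\sigma]$. For large times the gates $\pi_e$ vanish outside these windows, and the gates $\pi'_e$ vanish outside the windows $W_n+\pi$. By (6), $v_0-0.9997$ is bounded below by a positive constant within $2\sigma$ of $2\pi n$, for large $n$.

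*Step 3: readings are unambiguous.* We claim that for all large $n$:

- Each $s_q$ is either below $0.35$ throughout $W_n$, or above $0.65$ throughout $W_n$. At most one state is of the second kind, and we call it *active*.
- Each $y_j$ either lies in $(-0.35,0.35)$ throughout $W_n$, or is above $0.65$ throughout $W_n$.

The registers are stable linear systems with bounded inputs, so they are Lipschitz in time. If the first claim failed infinitely often, then (A3) or (A4) would be persistent.

Suppose that the second claim fails infinitely often for some $j$. By continuity there are $|\tau_n|\le\sigma$ with
$$y_j(2\pi n+\tau_n)\in(-\infty,-0.35]\cup[0.35,0.65].$$
For $|s|\le2\sigma$ the counter is unforced, so $y_j(2\pi n+s)=\operatorname{Re}\big(e^{\mathrm is}Y_j(2\pi n)\big)+o(1)$ uniformly in $s$. If $Y_j(2\pi n)$ is bounded along a subsequence of these $n$, then (A6) or (A7) is persistent.

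Otherwise, pass to a subsequence on which $|Y_j(2\pi n)|\to\infty$, its argument converges to $\phi$, and $\tau_n\to\tau$. Then $\cos(\tau+\phi)\le0$. Hence $\cos(s+\phi)<0$ on a closed interval of positive length in $(-2\sigma,2\sigma)$. On this interval $y_j(2\pi n+s)\to-\infty$ uniformly, so (A7) is persistent. The claim is proved.

*Step 4: the control state.* Let $n$ be large, and suppose that a non-halting state $q_n$ is active. By Step 3, exactly one edge $e_n$ has $\pi_{e_n}=G(v_0-1)_+$ on $W_n$, and all other $\pi_e$ vanish there. It is the positive edge of $q_n$ if the tested $y_j$ exceeds $0.65$, and the zero edge otherwise.

By (8), rule (R) applies with errors $o(1)$. On $W_n+\pi$ we therefore have $\pi'_{e_n}=G(-v_0-1)_+$, and all other $\pi'_e$ vanish. If no state is active, or a halting state is active, then all gates vanish on both windows. In every case each state register eventually receives at most one pulse per cycle, so (R) applies to these registers too, with errors $o(1)$.

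Consequently, if $e_n$ exists then its target is active on $W_{n+1}$. If it does not exist, then no state is active on any later window. In that case every $s_q$ tends to zero, and (A5) is persistent. We conclude that $e_n$ exists for all large $n$, and that these edges form a path.

*Step 5: the counters.* By (7) and (8),
$$y_j(2\pi(n+1))-y_j(2\pi n)=\iota\,\Delta_j(e_n)+O(e^{-2\pi\lambda n}).$$
The errors are summable. Hence there are integers $N_j(n)$, with increments $\Delta_j(e_n)$, and a constant $|o_j|\le\frac12$ such that
$$y_j(2\pi n)/\iota=N_j(n)+o_j+o(1).$$
Now $0.35/\iota<0.4$ and $0.65/\iota>0.6$. For large $n$, the first alternative for $y_j$ in Step 3 thus forces $N_j(n)=0$, and the second forces $N_j(n)\ge1$. So $(q_n,N(n))$ is eventually an infinite run of $\mathcal M$. ∎

**Proof of Proposition 2.5 (ii).** Let $(q_n,N(n))$, $n\ge0$, be the run, with edges $e_n$. Define an *open-loop* system for $t\ge-2$ by deleting all brakes and setting
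$$\pi_{e_n}=G(v_0-1)_+\ \text{ for }|t-2\pi n|\le\tfrac\pi2,\qquad\pi'_{e_n}=G(-v_0-1)_+\ \text{ for }|t-2\pi n-\pi|\le\tfrac\pi2,$$
with all other gate values equal to zero.

For $\rho$ near $\rho^\circ=1+\eta+\eta^2$, let $\Xi^\rho$ be the unperturbed open-loop solution specified as follows:

- $(v_a,v_b,v_0)=(3\cos t,\,3\sin t,\,\rho\cos t)$.
- $Y_j(-2)=\iota N_j(0)$.
- The register of $q_0$ starts in the state produced by a full pulse centered at $-\pi$. The other registers start at zero.

The circle of radius 3 avoids the closure of $T$. If $|v_b|\le\eta v_a$, then $\rho^\circ\cos t\ge\rho^\circ(1-\eta^2/2)>1+\eta$. So $T$, (A1) and (A2) are avoided with a positive margin.

Within $3\sigma$ of $2\pi n$, rule (R) gives $s_{q_n}\ge0.9$ and $s_q\in[0,0.1]$ for $q\ne q_n$. At these times (7) gives $y_j=\iota N_j(n)\cos t$, which is zero or at least $0.9$. At all other times $v_0$ is below $0.9997$ by a positive margin. So (A3)–(A7) are also avoided with a margin.

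Rule (R) gives the corresponding bounds for the edge registers near the troughs. Hence the true gates agree with their open-loop values, and their register and counter arguments are at least $0.4$ in absolute value whenever they are read. All margins are uniform in $t$, and in $\rho$ near $\rho^\circ$.

Put $\Xi^\circ=\Xi^{\rho^\circ}(-\pi/2)$, and take $-\pi/2$ as the initial time. Consider the open-loop solution with the given initial condition and the given perturbation $w$. Its clock is $\rho\cos(t-t_0)+O(\delta e^{-\lambda t})$, for constants satisfying $|\rho-\rho^\circ|+|t_0|=O(\delta)$. Its pulses therefore differ from those of $\Xi^\rho(\cdot-t_0)$ by $O(\delta e^{-\lambda t})$. Each oscillator has a bounded impulse response, so the two solutions stay within $O(\delta)$ for all time.

For small $\delta$, the margins show that all brakes vanish along this solution and all gates take their open-loop values. It is thus a solution of $\dot\Xi=H(\Xi)+w$, and it is the only one because $H$ is Lipschitz. Finally, $|Z_j(t)|=\iota N_j(n)+O(1)$ during cycle $n$, so $\|\Xi(t)\|\to\infty$. ∎

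## B Control problems that host the network

The identity $\langle\ell_1,\dots,\ell_k\rangle=\min_i\ell_i-\min\{0,\ell_1,\dots,\ell_k\}$ and property (N) give
$$h(v)=\sum_jb_j\,[\mu_j(v)-\mu_j(0)],\tag{9}$$
where each $b_j$ is a rational vector and each $\mu_j$ is a minimum of at most five rational affine functions.

We also use the following fact: *a rational positive definite matrix is a finite sum of matrices $aa^\top$ with $a$ rational.* To see this, take an $LDL^\top$ factorization, and write each diagonal entry $k/l$ as the sum of $kl$ copies of $1/l^2$.

Throughout, $\tilde\theta=\theta-\theta^*$, and $\mathbf e_i$ is a standard basis vector.

**Proof of Proposition 2.6.**

*Step 1: branches.* The model is a union of branches $x^1\to x^2\to x^e$, with $x^1\in\mathsf X_0$. The transitions do not depend on the input. A branch has data $b\in\mathbb Q^m$ and $(a_u,c_u)\in\mathbb Q^m\times\mathbb Q$ for $u\in\mathsf U$. Its costs are $c(x^1,u)=0$ and $c(x^2,u)=c_u$.

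Let $\Psi_1$ be the matrix with row $b^\top$ for each pair $(x^1,u)$, and $\Psi_2$ the matrix with row $a_u^\top$ for each pair $(x^2,u)$. For a function $E$ on second-stage pairs define
$$\Gamma(E)(x^1,u)=\gamma\Big[\min_{u'}\big(c_{u'}+E(x^2,u')\big)-\min_{u'}c_{u'}\Big].$$
If $Q-Q^\star$ equals $E^1$ on the first stage and $E^2$ on the second, then the temporal differences on the two stages are $\Gamma(E^2)-E^1$ and $-E^2$. Adding a constant to every $c_u$ does not change $\Gamma$, so we can arrange that $c\ge0$.

*Step 2: choice of branches.* We construct rational $\beta_1,\beta_2>0$ with $\beta_1^2+\beta_2^2=1$, and branches for which
$$\Psi_1^\top\Psi_1=\Psi_2^\top\Psi_2=I,\qquad\beta_1\Psi_1^\top\Gamma(\Psi_2v)=2v+\beta_2h(v).\tag{10}$$
Since $\gamma^2A>16$, there is a rational $s>0$ with $8/(\gamma^2A)<s^2<1/2$. For small rational $\delta>0$ put
$$\beta_1=\frac{1-\delta^4}{1+\delta^4},\qquad\beta_2=\frac{2\delta^2}{1+\delta^4},\qquad r=\frac2{\beta_1\gamma As}.$$

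For each $i$ and each sign, take a branch with $b=\mp r\mathbf e_i$, $a_1=\mp s\mathbf e_i$, and all other data zero. Together these contribute $\gamma Ars\,v=2v/\beta_1$ to $\Psi_1^\top\Gamma(\Psi_2v)$. They contribute $2Ar^2I$ and $2s^2I$ to the two Gram matrices. Both coefficients have limits below one as $\delta\to0$.

Next write each minimum in (9) as $\mu_j(v)=\min_{u\in\mathsf U}(a_{ju}^\top v+c_{ju})$, repeating terms as needed. Take a branch with
$$b=\frac{\beta_2}{\beta_1\gamma A\delta}\,b_j,\qquad(a_u,c_u)=\delta\,(a_{ju},c_{ju}).$$
These branches contribute $\beta_2h(v)/\beta_1$ to $\Psi_1^\top\Gamma(\Psi_2v)$, and $O(\delta^2)$ to the Gram matrices.

Fix $\delta$ so that both Gram matrices are strictly below $I$. By the fact above, they can be raised to $I$ using branches with $b=0$ and branches with all $a_u=0$. These do not contribute to $\Psi_1^\top\Gamma(\Psi_2v)$, so (10) holds.

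*Step 3: the basis.* Let the columns of $\Psi_i^\perp$ be a rational basis for the orthogonal complement of the range of $\Psi_i$. With $\theta=(\theta^1,\theta^2,\theta^3,\theta^4)$ define
$$Q^\theta=\begin{cases}\Psi_1(\beta_1\theta^1+\beta_2\theta^2)+\Psi_1^\perp\theta^4&\text{on the first stage,}\\ \Psi_2\theta^1+\Psi_2^\perp\theta^3&\text{on the second stage.}\end{cases}$$
This map is a bijection onto the space of all functions, because $\beta_2\neq0$. Put
$$v=\tilde\theta^1,\qquad z=\beta_1\tilde\theta^2-\beta_2\tilde\theta^1,\qquad\xi=\tilde\theta^3,\qquad\chi=\tilde\theta^4 .$$
These are linear coordinates on $\mathbb R^d$. Also put
$$E^2=\Psi_2v+\Psi_2^\perp\xi,\qquad\varrho=\Psi_1^\top\Gamma(E^2)-(\beta_1\tilde\theta^1+\beta_2\tilde\theta^2).$$
All pairs are visited with the same probability. Up to a constant factor, the ODE (2) is therefore
$$\begin{aligned}
\dot\theta^1&=-v+\beta_1\varrho,&\dot\xi&=-(\Psi_2^\perp)^\top\Psi_2^\perp\xi,\\
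\dot\theta^2&=\beta_2\varrho,&\dot\chi&=-(\Psi_1^\perp)^\top\Psi_1^\perp\chi+(\Psi_1^\perp)^\top\Gamma(E^2).
\end{aligned}$$
We have $\beta_1(\beta_1\tilde\theta^1+\beta_2\tilde\theta^2)=v+\beta_2z$. Since $\Gamma$ is Lipschitz, (10) gives
$$\beta_1\varrho=v+\beta_2\big(h(v)-z\big)+O(\|\xi\|).$$
Hence
$$\dot z=\beta_2v,\qquad\dot v=\beta_2\big(-z+h(v)\big)+O(\|\xi\|).$$
Together with $\Gamma(0)=0$, this establishes (4). ∎

**Proof of Proposition 2.7.** The plan is to build a component that cancels the natural damping of the algorithm. The network is then added as a small perturbation.

Take $\theta=(\theta^+,\theta^-,\theta^0)\in\mathbb R^{2m}\times\mathbb R^{2m}\times\mathbb R$, with $\theta^*=(0,0,1)$ and $\Xi=\theta^+-\theta^-$. Once the states and features are chosen, define $c=Q^{\theta^*}-\gamma\,\underline Q^{\theta^*}\!\circ\mathrm F$. Then $Q^\star=Q^{\theta^*}$, and with $x'=\mathrm F(x,u)$,
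$$\mathcal D(\theta;x,u)=-\psi(x,u)^\top\tilde\theta+\gamma\big[\underline Q^\theta(x')-\underline Q^{\theta^*}(x')\big].$$
The model is a union of components, each with one initial state. The *contribution* of a component is the mean of $\sum\mathcal D\psi$ over its episode, with frozen parameter. The vector field $\bar f$ is the average of the contributions.

*Step 1: the target.* For rational $K$ put
$$H^-(\Xi)=K\|\Xi\|_1\mathbf 1,\qquad H^+(\Xi)=H^-(\Xi)+H(\Xi)+\Xi .$$
Both vanish at zero, and both are componentwise non-negative when $K$ is large. Expand them as in (9), and multiply the constant term of each affine function by $\theta^0$. This gives
$$\sum_jb_j[\mu_j(\theta)-\mu_j(\theta^*)]=\big(H^+(\Xi),H^-(\Xi),0\big)+O(|\tilde\theta^0|).\tag{11}$$
Here each $\mu_j$ is a minimum of five linear forms in $\theta$, and the last coordinate of each $b_j$ is zero.

*Step 2: amplifiers.* Since $\gamma^2>p$, there is a rational $\beta$ with $1/\gamma<\beta<p^{-1/2}$. For each coordinate $y=\theta_i$ of $(\theta^+,\theta^-)$, take states $x_1,\dots,x_l$ and put $x_{l+1}=x^e$. At $x_k$, input 1 has feature $-\beta^k\mathbf e_i$ and leads to $x_{k+1}$. The other inputs have feature zero and lead to $x^e$.

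If $y>0$, input 1 is greedy, and the contribution is $\kappa_+y\,\mathbf e_i$ with
$$\kappa_+=(\gamma\beta-1)\sum_{k=1}^{l-1}(p\beta^2)^k-(p\beta^2)^l .$$
As $p\beta^2<1$, we can fix $l$ so that $\kappa_+>0$.

If $y<0$, input 1 has probability $\varepsilon/A$ and all minima are zero. The contribution is $-\kappa_-y\,\mathbf e_i$, with $\kappa_-=\sum_{k=1}^l(\varepsilon\beta^2/A)^k$.

Write $[y]_-=\max(-y,0)$ and $\kappa=\kappa_++\kappa_-$. In all cases the contribution is $(\kappa_+y+\kappa[y]_-)\mathbf e_i$. For small step-sizes the sign of $y$ does not change within an episode, so this component satisfies (H1).

*Step 3: a minimum of at most $A$ forms.* Call a state *plain with feature $a$* if all inputs have feature $a$ and the same successor. Call it *blank* if in addition $a=0$. A plain state followed by a blank state contributes $-aa^\top\tilde\theta$.

Suppose that $\mu(\theta)=\min_{u\in\mathsf U}a_u^\top\theta$. Start with a plain state with feature $b$, followed by a state in which input $u$ has feature $a_u$. Input $u$ leads to a blank state, and then through plain states with features $a_{u'}$ for all $u'\ne u$, each followed by a blank state. *Whichever inputs are taken*, the sum over the episode is
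$$\gamma b\,[\mu(\theta)-\mu(\theta^*)]-S\tilde\theta,\tag{12}$$
with $S=bb^\top+\sum_ua_ua_u^\top$. This covers every term of (11) when $A\ge5$.

*Step 4: five forms, when $A<5$ and $\varepsilon<1$.* Label the forms so that $a_1$ attains the minimum at $\theta^*$. Put
$$f_i(\theta)=\min\{a_1^\top\theta,\,a_i^\top\theta\}-\mu(\theta^*),\qquad1\le i\le5 .$$
Each $f_i$ is covered by Step 3, and $f_i(\theta)=\mu(\theta)-\mu(\theta^*)$ whenever $a_i$ attains the minimum at $\theta$.

The episode starts with ten comparisons, one for each pair $i<i'$. At a comparison state, input 1 has feature $a_i-a_{i'}$ and the other inputs have the opposite feature. A blank state follows. The state keeps a record $o\in\{0,1\}^{10}$ of the comparisons at which input 1 was taken.

The update at a comparison does not depend on the input. Hence the vector $\nu\in\{0,1\}^{10}$, indicating where input 1 is greedy, is determined at the start of the episode. The entries of
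$$\hat\nu=(o-\varepsilon\mathbf 1/A)/(1-\varepsilon)$$
are independent, with mean $\nu$.

Say that $i$ beats $i'$ if input 1 is greedy at their comparison, and that $i'$ beats $i$ otherwise. Let $I(\nu)$ be the first index with the most wins. Let $\omega_i$ be the multilinear extension of $\mathbf 1\{I(\nu)=i\}$, so that $\mathsf E\,\omega_i(\hat\nu)=\mathbf 1\{I(\nu)=i\}$.

After the comparisons, the episode passes in turn through the components of Step 3 for $f_1,\dots,f_5$, with $b$ replaced by $\omega_i(\hat\nu)b$. The resulting matrix $S$ depends on the record $o$. Append plain and blank states that supply the rank-one terms belonging to all the other records. Then $S$ is the same for every record, and the mean of the sum is $\gamma bf_{I(\nu)}(\theta)-S\tilde\theta$.

With frozen parameter $I(\nu)$ is a minimizer, and we obtain (12). In the algorithm, the comparisons use parameters within $O(\alpha(1+\|\theta\|))$ of $\theta$. In any tournament, an index with the most wins beats every other index either directly or through one intermediate index. So $I(\nu)$ attains the minimum up to $O(\alpha(1+\|\theta\|))$, and (H1) holds.

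*Step 5: assembly.* Build one component for each term of (11), with its linear forms multiplied by $\delta$ and with $b=\delta b_j/\gamma$. The total contribution is $\delta^2$ times the left side of (11), minus $S\tilde\theta$, where $S=O(\delta^2)$.

Fix a rational $\delta>0$ for which $(\kappa_++\delta^2)I-S$ is positive definite. Write this matrix as $\sum aa^\top$, and add a component consisting of one plain state for each $a$. The features then span $\mathbb R^d$.

Add all contributions, including the amplifiers, and divide by $\delta^2$. The ODE becomes
$$\dot\theta^\pm=-\theta^\pm+\kappa\delta^{-2}[\theta^\pm]_-+H^\pm(\Xi)+O(|\tilde\theta^0|),\qquad\dot\theta^0=-(1+\kappa_+\delta^{-2})\,\tilde\theta^0 .$$
Its right side is continuous and piecewise affine, hence Lipschitz.

Since $H^\pm\ge0$, each coordinate $y$ of $\theta^\pm$ satisfies
$$\tfrac d{dt}\tfrac12[y]_-^2\le-[y]_-^2+C[y]_-|\tilde\theta^0| .$$
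The first line of (4) thus holds for $\xi=([\theta^+]_-,[\theta^-]_-,K'\tilde\theta^0)$, with $K'$ large. Subtracting the equations for $\theta^\pm$ gives the second line. The third holds with $\chi=\theta^-$. The remaining conditions in (H2) are immediate. ∎

## C Limit theory for Q-learning and DQN

Let $\Theta_k$ be the parameter at the start of episode $k\ge0$, let $\bar\alpha_k$ be the first step-size of that episode, and let $\mathcal F_k$ be the history preceding it. Write $\bar k=k+1+n_0$. Then $\bar\alpha_k$ is $\mathcal F_k$-measurable, $\bar\alpha_k\le g/\bar k$, and $\sum\bar\alpha_k=\infty$.

Episodes have bounded length, so the parameter moves by $O(\bar\alpha_k(1+\|\Theta_k\|))$ during episode $k$. For both (1) and (5),
$$\Theta_{k+1}=\Theta_k+\bar\alpha_k\sum_{\text{episode }k}\mathcal D(\Theta_k;x,u)\psi(x,u)+O\big(\bar\alpha_k^2(1+\|\Theta_k\|)\big).\tag{13}$$
Constants in this appendix do not depend on $n_0$.

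The next lemma is a quantitative form of the ODE method, in the spirit of [25]. It does not require boundedness of the estimates.

**Lemma C.1.** *Suppose that the instance hosts a network satisfying (N), and fix $N\ge0$. Put $t_k=\sum_{j=N}^{k-1}\bar\alpha_j$. There are a path $\vartheta$ and a random variable $K_N$ such that, almost surely,*
$$\dot\vartheta_t=\bar f(\vartheta_t)+w(t),\qquad\|w(t)\|\le K_Ne^{-t/(4g)},\qquad\|\vartheta_{t_k}-\Theta_k\|\le K_N\bar k^{-1/4}\quad(k\ge N).$$
*Moreover, $\mathsf E[K_N\mid\mathcal F_N]\le C(1+\|\Theta_N\|)\bar N^{-1/8}$.*

*Proof.* By (13) and (H1),
$$\Theta_{k+1}=\Theta_k+\bar\alpha_k\bar f(\Theta_k)+e_k,\qquad e_k=\bar\alpha_kM_{k+1}+O\big(\bar\alpha_k^2(1+\|\Theta_k\|)\big),$$
where $M_{k+1}$ is a martingale difference with $\|M_{k+1}\|\le C(1+\|\Theta_k\|)$.

Consider $V=K\|\xi\|^2+\|\Xi\|^2+K^{-1}\|\chi\|^2+K'$. Property (N) gives $\Xi^\top H(\Xi)\le C\|\Xi\|$. For large $K$, (4) and Young's inequality then give
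$$\nabla V^\top\bar f\le C\|\Xi\|+CK^{-1}\|\Xi\|^2,$$
with $C$ independent of $K$. Choose $K$, and then $K'$, so that $\nabla V^\top\bar f\le V/(4g)$.

The function $V$ has a Lipschitz gradient and is comparable to $1+\|\theta\|^2$. Hence
$$\mathsf E[V(\Theta_{k+1})\mid\mathcal F_k]\le\Big(1+\frac1{4\bar k}+\frac C{\bar k^2}\Big)V(\Theta_k),$$
and therefore
$$\mathsf E[1+\|\Theta_k\|^2\mid\mathcal F_N]\le C(1+\|\Theta_N\|^2)\,\bar k^{1/4}.\tag{14}$$

Define
$$K^\circ=\sup_{k\ge N}\Big\|\sum_{j=N}^k\bar j^{\,1/4}e_j\Big\|+\Big(\sum_{j\ge N}\bar j^{\,1/2}\,\bar\alpha_j^2\,(1+\|\Theta_j\|)^2\Big)^{1/2}.$$
By (14), the $j$th term of the last sum has conditional mean at most $C(1+\|\Theta_N\|^2)\,\bar j^{-5/4}$. The same bound holds for the variance of the $j$th martingale increment in the first sum. The remainder in the $j$th term of the first sum has mean norm at most $C(1+\|\Theta_N\|)\,\bar j^{-13/8}$. Doob's inequality gives
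$$\mathsf E[K^\circ\mid\mathcal F_N]\le C(1+\|\Theta_N\|)\bar N^{-1/8}.$$

Summation by parts shows that $E_k=\sum_{j\ge k}e_j$ converges, with $\|E_k\|\le2K^\circ\bar k^{-1/4}$. Also, $\bar\alpha_k(1+\|\Theta_k\|)\le K^\circ\bar k^{-1/4}$.

Set $\vartheta_{t_k}=\Theta_k+E_k$ and interpolate linearly. On $(t_k,t_{k+1})$ we have $\dot\vartheta_t=\bar f(\Theta_k)$. Since $\bar f$ is Lipschitz, $\|w(t)\|\le CK^\circ\bar k^{-1/4}$ on this interval. Finally, $t_{k+1}\le g(1+\log\bar k)$. The lemma follows, with $K_N$ a constant multiple of $K^\circ$. ∎

**Proof of Proposition 2.8.** The temporal differences vanish at $\theta^*$, so $\bar f(\theta^*)=0$. Conversely, at any root, (4) gives $\xi=0$ and then $H(\Xi)=0$. This means $v=0$ and $z=h(0)=0$. The third line of (4) gives $\chi=0$, so the root is $\theta^*$.

Now let $\vartheta$ solve (2) with a perturbation bounded by $Ke^{-t/(4g)}$. The perturbation adds $O(\|\xi\|\|w\|)$, $O(\|w\|)$ and $O(\|\chi\|\|w\|)$ to the three lines of (4). The first line then shows that $\xi$ decays exponentially. By the second, $\Xi$ is a perturbed solution of the network, with perturbation at most
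$$C\big(K+\|\xi(\vartheta_0)\|\big)e^{-\lambda t},\tag{15}$$
for a fixed $\lambda>0$.

*(a)* Suppose that $\mathcal M$ is mortal. Proposition 2.5 (i) gives $\Xi\to0$, and the third line of (4) gives $\chi\to0$. Hence $\vartheta_t\to\theta^*$. Taking $K=0$ proves the claim for the ODE. Lemma C.1 with $N=0$ gives $\Theta_k\to\theta^*$ a.s., and hence $\theta_n\to\theta^*$ a.s.

*(b)* Otherwise, choose $\theta^\circ$ with $\xi=0$ and $\Xi=\Xi^\circ$. By (15) and Proposition 2.5 (ii), there is $\delta>0$ such that $\|\vartheta_t\|\to\infty$ whenever $\|\vartheta_0-\theta^\circ\|\le2\delta$ and $K\le\delta$. Let $O$ be the open ball of radius $\delta$ about $\theta^\circ$. Solutions of (2) diverge from $O$. By Lemma C.1 and Markov's inequality,
$$\mathsf P\{\|\theta_n\|\to\infty\mid\mathcal F_N\}\ge1-C(N+1+n_0)^{-1/8}\qquad\text{on }\{\Theta_N\in O\}.\tag{16}$$
Taking $N=0$ proves the claim for $n_0\to\infty$.

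For fixed $n_0$, choose $N$ so that the bound in (16) is positive. Fix any initial states and inputs for the first $N$ episodes. This sequence has positive probability for every $\theta_0$, because $\varepsilon>0$. Along it, each update (1) or (5) is the identity plus a map with Lipschitz constant at most $2Lg\max\|\psi\|^2<1$, and so is a homeomorphism of $\mathbb R^d$. The set of $\theta_0$ that lead to $\Theta_N\in O$ is therefore open and non-empty. ∎

**Proof of Theorem 2.2 (i).** We use the Robbins–Siegmund theorem [26] in the following form. Let $V_k,W_k\ge0$ be adapted, let $\delta_k\ge0$ be summable, and suppose that $\mathsf E[V_{k+1}\mid\mathcal F_k]\le(1+\delta_k)V_k+\delta_k-W_k$. Then $V_k$ converges and $\sum W_k<\infty$, almost surely.

Consider an episode that starts with parameter $\theta$ and step-size $\alpha$. Extend it to $L+1$ pairs $(x_i,u_i)$ by remaining at $x^e$. Put $q_i=Q^\theta(x_i,u_i)$ and $m_i=\underline Q^\theta(x_i)$, and let $\|\cdot\|_2$ denote the conditional $L_2$ norm.

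The greedy input is taken with probability $p$, and its $Q^\theta$-value is within $O(\alpha(1+\|\theta\|))$ of $m_i$. Since $\gamma\le\sqrt p$,
$$\gamma\|m_i\|_2\le\|q_i\|_2+O(\alpha(1+\|\theta\|)).$$
By the Cauchy–Schwarz inequality,
$$\theta^\top\mathsf E\Big[\sum\mathcal D\psi\Big]\le-\sum_{i=1}^L\|q_i\|_2^2+\sum_{i=1}^{L-1}\|q_i\|_2\|q_{i+1}\|_2+C\|\theta\|+O(\alpha(1+\|\theta\|^2)).$$
The form $\sum t_i^2-\sum t_it_{i+1}$ is positive definite on $\mathbb R^L$. Every pair is visited with probability bounded away from zero, and the features are linearly independent. The first two terms are therefore at most $-\delta\|\theta\|^2$, for some $\delta>0$.

Take $V(\theta)=(\|\theta\|-C/\delta)_+^2$. Its gradient is Lipschitz, is a bounded non-negative multiple of $\theta$, and vanishes for $\|\theta\|\le C/\delta$. From (13),
$$\mathsf E[V(\Theta_{k+1})\mid\mathcal F_k]\le V(\Theta_k)+O(\bar k^{-2})\big(1+V(\Theta_k)\big).$$
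Hence $\{\Theta_k\}$, and with it $\{\theta_n\}$, is bounded a.s.

If $\varepsilon=1$, repeat the calculation with $q_i=(Q^\theta-Q^{\theta'})(x_i,u_i)$ and $m_i=(\underline Q^\theta-\underline Q^{\theta'})(x_i)$. Since $m_i^2\le\sum_u(Q^\theta-Q^{\theta'})(x_i,u)^2$ and $\gamma^2A\le1$, we have $\gamma\|m_i\|_2\le\|q_i\|_2$. Consequently,
$$(\theta-\theta')^\top\big(\bar f(\theta)-\bar f(\theta')\big)\le-\delta\|\theta-\theta'\|^2 .$$
As $\bar f$ is Lipschitz, $\theta\mapsto\theta+t\bar f(\theta)$ is a contraction for small $t>0$. So $\bar f$ has a unique root $\theta^*$. Apply the Robbins–Siegmund theorem with $V_k=\|\Theta_k-\theta^*\|^2$ and $W_k=2\delta\bar\alpha_kV_k$. Since $\sum\bar\alpha_k=\infty$, the limit of $V_k$ is zero. ∎
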